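# Adaptive Windowing under Several Changes: Matching Bounds on False Negatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adaptive window over a stream of independent values in $[0,1]$ should rarely shrink while the mean is constant, and should rarely keep data over which the mean has changed. The `ADWIN` theorem of Bifet and Gavaldà bounds both errors for changes that show in a split of the window into two parts. Its threshold grows with the window length.

We give a randomized algorithm with false positive probability at most $\delta$ per step. Its false negative bound covers partitions into any number $k$ of parts and arbitrary sequences of means. The bound is $e^{-\Delta^2}$ up to a correction in $\Delta$, where $\Delta$ is the distance from the means of the parts to an explicit convex set. For two parts, the threshold no longer depends on the window length.

We also prove a lower bound for all algorithms, when the parts are neither very short nor nearly $1/\delta$ long. It holds for each pattern of lengths and levels, in the worst case over a delayed start, a common shift of the levels and a slight stretching of the parts. For example, let $k$ and $\gamma>0$ be fixed, let the lengths lie between $\delta^{-\gamma}$ and $\delta^{\gamma-1}$, and let $\Delta^2$ be of order $\ln(1/\delta)$. Then the exponent $\Delta^2$ is optimal up to a factor $1+o(1)$ as $\delta\to0$.

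Keywords: Data Streams, Concept Drift, Adaptive Windows, Error Exponents

## 1 Introduction

A learner that reads time-changing data must decide how much of the past to keep. The `ADWIN` algorithm of Bifet and Gavaldà [2] keeps a window $W$ of recent values in $[0,1]$. It shortens the window when some split $W=W_0W_1$ shows two sufficiently different averages.

Let the parts have lengths $n_0$ and $n_1$, and put $n=n_0+n_1$ and $m=n_0n_1/n$. The main theorem of [2] (Theorem 3.1 there) bounds the false positive probability of a step by $\delta$. It also states that the window is cut with probability $1-\delta$ if the expected averages satisfy

$$\sqrt{2m}\,|\mu_{W_0}-\mu_{W_1}|>2\sqrt{\ln(4n/\delta)}.\tag{1.1}$$

This leaves two questions. One is how small the right-hand side can be. The other concerns a window that holds several changes, each too weak for a two-part test. Their evidence can be pooled, but the algorithm must then pay for searching over their positions, and the changes may occur on very different time scales.

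We study both questions with one algorithm, `MWIN` (for Multi-part WINdowing). Write $x_+=\max(x,0)$ and $\ln_+x=(\ln x)_+$.

- For two parts and false negative probability $\beta$, the right-hand side of (1.1) becomes $\sqrt{\ln_+(1/(\delta m))}+\sqrt{\ln(1/\beta)}+O(1)$. The algorithm does not need to know $\beta$.
- For $k$ parts, we assign a search cost to every subset of the parts. These costs define a convex set, and the false negative probability is bounded in terms of the distance $\Delta$ from the means to this set.
- Under the length conditions (3.4) below, no algorithm can improve on $\Delta$ by more than $O(\sqrt{k\ln Q})$, where $Q$ is of the order of $k$ plus the search cost plus $\Delta^2$. This is so even if the algorithm is told the differences between the levels exactly and the lengths up to a factor $1+1/Q$.

The upper bounds make no assumption on how the mean moves. They hold for the random window that the algorithm actually keeps, whereas the proof in [2] treats the window as fixed.

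Like (1.1), our bounds depend only on differences between means, and their optimality is meant in that sense. The lower bound uses bits with means near $1/2$. Streams of smaller variance may be easier.

## 2 Comparison with Previous Work

Bifet and Gavaldà [2] remark, without proof, that $\ln n$ can replace $n$ in the correction for multiple testing. Our two-part bound removes $n$ altogether, and its logarithmic term decreases as the parts get longer.

Most later guarantees concern one change, of size $h$, between two stationary periods. Maillard [12], Yu et al. [19] and Moen [13] analyze two-part scans whose total false alarm probability is $\alpha$. They obtain delays of order $h^{-2}\ln(t/\alpha)$ for a change near time $t$. In that setting, our threshold has $\ln(t/(\alpha m))+O(\ln\ln t)$ in place of $\ln(t/\alpha)$.

Shekhar and Ramdas [16] require a mean time of $1/\delta$ to a false alarm. In terms of $h$, their bound on the expected delay is $O(h^{-2}\ln(1/(\delta h)))$. At fixed $\beta$, the corresponding logarithm in our bound is $1+\ln_+(h^2/\delta)$.

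Ram and Ramdas [14] and Saha and Ramdas [15] obtain first-order optimal delays for a single change between fixed distributions. They use more than the means, so they can be faster than `MWIN` on such a change. Gafni, Iyengar and Zeevi [9] allow many changes of any size and bound the cumulative estimation error. Their detector is a two-part scan with a threshold logarithmic in the window length. None of these works determines the probability of missing a combination of changes.

The closest techniques come from offline testing. Critical values that decrease with the scale are due to Dümbgen and Spokoiny [6]; see also [3, 8]. Our two-part threshold is an online form of their idea. Approximating all intervals by a sparse multiscale collection goes back at least to [1].

Penalties that depend on the spacings of change points appear in Zhang and Siegmund [20] and Verzelen et al. [17]. The latter find the sharp constant for one change, and conditions up to constants for finding each of several changes. That task differs from ours, which is to notice that any change occurred. Kou and Walther [11] find the boundary for pooled detection of polynomially many blocks. To our knowledge, the false negative exponent for parts of unrelated lengths and levels has not been determined before.

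Our proofs also use Edmonds' argument on tight sets of a submodular function [7], Vuillemin's Cartesian trees [18], and the standard device of a randomly shifted dyadic grid. The balance between signal and search cost along a tree of scales is reminiscent of Derrida's generalized random energy model [5].

## 3 Maintaining Windows with Multi-Part Tests

This section defines the quantities involved, presents the algorithm with its guarantee, and then gives the lower bound. The letter $C$ denotes absolute constants whose value may change from line to line.

### 3.1 Setting

The values $x_1,x_2,\ldots\in[0,1]$ are independent, with arbitrary unknown means $\mu_t$. The user supplies false positive levels $\delta_1\ge\delta_2\ge\cdots$ in $(0,1)$. The setting of [2] is $\delta_t\equiv\delta$.

A *window algorithm* appends $x_t$ to its window at step $t$ and may then drop some of the oldest items. It may use random bits that are independent of the data. We write $W(t)$ for the window after step $t$, and identify it with an interval of times. For an interval $B=(a,b]$, let $\hat\mu_B$ and $\mu_B$ be the averages of $x_s$ and $\mu_s$ over $s\in B$.

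A *family* $F=(B_1,\ldots,B_k)$ is a list of disjoint nonempty intervals, oldest first. It is a *partition* if there are no gaps between them. Let $n_i=|B_i|$. Let $d_i$ be the length of the smallest interval containing $B_{i-1}$ and $B_i$, and $n$ the length of the smallest interval containing all of $F$. The *cost* of $F$ at time $t$ is

$$\ell(F)=\ln\frac{H\,d_2d_3\cdots d_k}{n_1n_2\cdots n_k},\qquad H=\max\{1/\delta_t,\;n\}.\tag{3.1}$$

For two adjacent intervals, $\ell(F)=\ln(H/m)$. Since $d_j\ge\max(n_{j-1},n_j)$, we always have

$$\ell(F)\ge\ln(H/n_i)\ge0\quad\text{for every }i.\tag{3.2}$$

For nonempty $S\subseteq\{1,\ldots,k\}$, let $\ell(S)$ be the expression (3.1) for the family $(B_i)_{i\in S}$, computed with the value of $H$ that belongs to $F$. Put $\ell(\emptyset)=0$.

Let $\hat\mu_F,\mu_F\in\mathbb R^k$ be the vectors of observed and expected averages. For $y\in\mathbb R^k$ define

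$$\|y\|^2=2\sum_i n_iy_i^2,\qquad V(y)=\min_\theta\,2\sum_i n_i(y_i-\theta)^2 .$$

When $k=2$ we have $V(y)=2m(y_1-y_2)^2$. Now let

$$K(F)=\Big\{y:\ \text{for some }\theta\in\mathbb R,\ \ 2\sum_{i\in S}n_i(y_i-\theta)^2\le\ell(S)\ \text{ for all }S\Big\}.$$

This set is the sum of a compact convex set and a line, so it is closed and convex. Informally, it holds the patterns of averages that chance alone can produce somewhere in $H$ steps. The *margin* of $F$ is

$$\Delta(F)=\min_{y\in K(F)}\|\mu_F-y\|.$$

Using only the constraint for the full set $S$ gives the simple estimate

$$\Delta(F)\ge\sqrt{V(\mu_F)}-\sqrt{\ell(F)}.\tag{3.3}$$

### 3.2 The algorithm: `MWIN`

The algorithm draws fair bits $\omega_0,\omega_1,\ldots$ as it needs them. They define nested grids: the *grid of spacing* $2^j$ consists of the integers congruent to $\sum_{i<j}\omega_i2^i$ modulo $2^j$.

Let $q\in\{32,64,128,\ldots\}$. An interval $B$ is *$q$-aligned* if both its endpoints lie on the grid whose spacing is the largest power of two not exceeding $\max\{1,|B|/q^4\}$. A family with $k\ge2$ intervals is *$q$-admissible* if all its intervals are $q$-aligned and $\ln(H/n_i)\le q$ for all $i$. It *raises an alarm* if, for some $q$ for which it is admissible,

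$$V(\hat\mu_F)\ge\ell(F)+13\,k\ln q .$$

```
MWIN: Multi-part Windowing Algorithm
1  start with an empty window W
2  for t = 1, 2, ...
3      append x_t to W
4      while some family inside W that ends at t raises an alarm
5          drop the oldest item of W
6      output the average of W
```
Figure 1: Algorithm `MWIN`.

A long interval is seldom aligned at a given time. Tests that end with a long interval are therefore seldom run, and can afford lower thresholds.

**THEOREM 3.1.** *There is an absolute constant $C$ such that, for every stream as in Section 3.1, every step $t$ and every $\beta\in(0,1)$, algorithm `MWIN` satisfies the following.*

1. (False positive bound). *The probability that step $t$ drops an item $x_s$ with $\mu_s=\mu_{s+1}=\cdots=\mu_t$ is at most $\delta_t$.*

2. (False negative bound). *With probability at least $1-\beta$, the window $W(t)$ contains no partition $F$, with any number $k\ge2$ of parts, such that*
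$$\Delta(F)\ge\sqrt{\ln(1/\beta)}+C\sqrt{k\ln(32+k+\ell(F))}.$$

3. (False negative bound for two parts). *With probability at least $1-\beta$, the window $W(t)$ contains no adjacent intervals $W_0,W_1$ such that*
$$\sqrt{2m}\,|\mu_{W_0}-\mu_{W_1}|\ge\sqrt{L+C\ln(2+L)}+\sqrt{\ln(1/\beta)},$$
*where $1/m=1/|W_0|+1/|W_1|$ and $L=\ln_+(1/(\delta_tm))$.*

Appendix A contains the proof. Probabilities are over the data and the grids. Part 1 protects the current stationary period even while the window still holds older data.

In [2], the conclusion is phrased as a cut of $W$ down to $W_1$ or less. To get that form, let line 5 keep only $x_t$. Parts 2 and 3 are unaffected, because their proofs use only that no alarm remains after a step. Part 1 then bounds the probability that the mean is constant on $W$ and the window shrinks.

A constant $\delta$ allows false positives to recur. If the window should grow forever on stationary data, take $\delta_t=\alpha/((t+3)\ln^2(t+3))$ with $\alpha\in(0,1)$. These levels sum to less than $\alpha$, so with probability at least $1-\alpha$ no false positive ever occurs.

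Two special cases, both with constant $\delta$, illustrate the gain. First, suppose that the mean jumps by $h$ between two periods of $T$ steps each. By Part 3, with probability at least $1-\beta$ the window no longer covers both periods once

$$T\ge Ch^{-2}\big(1+\ln_+(h^2/\delta)+\ln(1/\beta)\big).$$

For $T=\delta^{-\gamma}$ with $0<\gamma<1$, and $\beta=\delta\to0$, the right-hand side of (1.1) is asymptotic to $2\sqrt{1+\gamma}\,\sqrt{\ln(1/\delta)}$. Part 3 lowers the coefficient to $1+\sqrt{1-\gamma}$.

Second, take a square wave with jump $h$ and an even number $k\approx\ln(1/\delta)$ of half-periods of length $w$, where $\delta$ is small and $kw\le1/\delta$. Its natural partition has $V(\mu_F)=kwh^2/2$ and $\ell(F)=O(k)$. By Part 2 and (3.3), the window is cut with probability at least $1-\delta$ if

$$wh^2\ge C\ln\ln(1/\delta).$$

On any interval $B$ of the wave, the deviations from the middle level sum to at most $\frac h2\min(|B|,w)$ in absolute value. Every two-part split therefore has $V\le wh^2$, and (1.1) needs $wh^2>4\ln(1/\delta)$.

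For bits, line 4 takes a number of arithmetic operations polynomial in $|W|$ and $\ln(1/\delta_t)$. Only $q\le2\max\{32,|W|,\ln(1/\delta_t)\}$ matters. Fix $q$, the first time of the family, and the total length and total sum of its intervals. Then $V(\hat\mu_F)-\ell(F)-13k\ln q$ is a sum of terms that each involve at most two consecutive intervals, and dynamic programming maximizes it. A real value $x_t$ can first be replaced by a random bit of mean $x_t$.

### 3.3 A matching lower bound

Let $\delta_t\equiv\delta$. A *pattern* consists of lengths $n_1,\ldots,n_k$ and levels $a_1,\ldots,a_k$, with $k\ge2$. Let $n=\sum_in_i$, and let $\ell$ and $\Delta$ be the cost and margin of a partition with these lengths and means. Put

$$Q=32+k+\ell+\Delta^2 .$$

A *copy* of the pattern is a stream of independent bits that begins with at most $n$ fair bits, followed by $k$ consecutive intervals. The $i$th interval has length between $n_i$ and $(1+1/Q)n_i$ and constant mean $a_i+c$, where $c$ is the same for all $i$. An algorithm *misses* the copy if its window contains all $k$ intervals at the end of the last one.

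**THEOREM 3.2.** *There is an absolute constant $C$ such that the following holds for every pattern with*

$$\min_i n_i\ge Q^2\qquad\text{and}\qquad\delta n\le Q^{-Ck}.\tag{3.4}$$

1. (Any algorithm). *Suppose that a window algorithm, run on independent fair bits, shrinks its window with probability at most $\delta$ at each step. Then it misses some copy with probability at least $\exp\big(-(\Delta+C\sqrt{k\ln Q})^2\big)$.*

2. (`MWIN`). *`MWIN` misses each copy with probability at most $\exp\big(-(\Delta-C\sqrt{k\ln Q})_+^2\big)$.*

3. (Two parts). *If $k=2$ and $m=n_1n_2/n$, then $\Delta$ is within $1$ of $\big(\sqrt{2m}\,|a_1-a_2|-\sqrt{\ln(1/(\delta m))}\big)_+$.*

The proof is in Appendix B. The algorithm in Part 1 may be designed for the pattern, while `MWIN` knows only $\delta$.

Suppose that (3.4) holds and $\Delta^2/(k\ln Q)\to\infty$. Then the best possible miss probability, in the worst case over copies, is $\exp(-(1+o(1))\Delta^2)$, and `MWIN` attains it. In the same regime, Part 3 shows that both leading terms of the two-part threshold are optimal.

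## 4 Conclusions

We have extended the false negative bound of [2] from two parts to any number of parts, and removed the window length from the two-part threshold. Under (3.4), and when $\Delta^2$ is large compared with $k\ln Q$, the resulting exponent is optimal for each pattern in the worst case over its copies.

Several questions remain. The lower bound does not determine miss probabilities of constant order, and the correction term can dominate when $k$ is large. The test does not adapt to the variance. `MWIN` stores its window, as `ADWIN` does, and we do not match the memory bound of `ADWIN2`. Finally, the constants have not been optimized or tested experimentally, so we claim no numerical gain for short windows and moderate $\delta$.

## A Appendix: Proof of Theorem 3.1

Fix $t$ and write $\delta=\delta_t$. We use Hoeffding's lemma [10]: for fixed real weights $w_s$,

$$\mathbb E\exp\Big(\sum_sw_s(x_s-\mu_s)\Big)\le\exp\Big(\frac18\sum_sw_s^2\Big).\tag{A.1}$$

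**Part 1.** Let $J$ be the longest interval ending at $t$ on which the mean is constant. If step $t$ drops an item of $J$, then some family inside $J$ that ends at $t$ satisfies the alarm condition. Since $J$ is deterministic, we can apply a union bound to these families.

*One family.* Condition on the grids, and fix a $q$-admissible family $F$ inside $J$. Consider the vectors that are constant on each $B_i$, vanish elsewhere, and have sum zero. They form a space of dimension $k-1$. If $\Pi$ is the orthogonal projection onto it, then $V(\hat\mu_F)=2|\Pi(x-\mu)|^2$ in the Euclidean norm.

Let $g$ be an independent standard Gaussian vector in this space. For $0<\lambda<1$, (A.1) gives

$$\mathbb E\,e^{\lambda V(\hat\mu_F)}=\mathbb E\,e^{2\sqrt\lambda\,g\cdot(x-\mu)}\le\mathbb E\,e^{\lambda|g|^2/2}=(1-\lambda)^{-(k-1)/2}.$$

Take $\lambda=1-1/q$, so that $13\lambda\ge12.5$. Since $d_i\le H$, admissibility gives $\ell(F)\le kq$. Markov's inequality now yields

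$$\Pr[\,V(\hat\mu_F)\ge\ell(F)+13k\ln q\,]\le e^{-\ell(F)}\,(e\,q^{-12})^k.\tag{A.2}$$

*Counting families.* Fix $k$ and $q$. Let $\bar n_i$ and $\bar d_i$ be the largest powers of two not exceeding $n_i$ and $d_i$. Define $j\ge0$ by $2^j\le\delta H<2^{j+1}$. Group the $q$-admissible families ending at $t$ into classes according to these numbers.

Given $j$, all $n_i$ and $d_i$ lie in $[2^je^{-q}/\delta,\,2^{j+1}/\delta)$. So there are at most $(2q)^{2k-1}$ classes for each $j$.

Within a class, $B_i$ has its endpoints on the grid of spacing $\max\{1,\bar n_i/q^4\}$. This has three consequences:

- The time $t$ lies on the grid of $B_k$ with probability at most $q^4/\bar n_k$.
- Each length $n_i$ has at most $q^4$ possible values.
- Given $B_i$, the left endpoint of $B_{i-1}$ has at most $q^4\bar d_i/\bar n_{i-1}$ possible values.

The expected number of families in the class is therefore at most $q^{8k}\prod\bar d_i/\prod\bar n_i$. Each of them satisfies $e^{-\ell(F)}\le\delta\,2^{-j}2^k\prod\bar n_i/\prod\bar d_i$. Summing over the classes and over $j$, we get

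$$\mathbb E\sum_Fe^{-\ell(F)}\le2\delta\,(2q^8)^k(2q)^{2k-1}\le\delta\,(8q^{10})^k .$$

Combine this with (A.2) and use $8e\le q$. The probability of an alarm inside $J$ is at most $\delta\sum_q\sum_{k\ge2}q^{-k}\le\delta$.

**Part 2.** We first prove three deterministic lemmas. The first concerns the costs.

**LEMMA A.1.** *Let $F$ be a family, with the costs $\ell(S)$ computed from any value $H\ge n$.*

(a) *The function $\ell(S)$ is nondecreasing and submodular. Adding $i$ to a nonempty set increases it by at most $\ln(n/n_i)$.*

(b) *Let $E\ge0$, and suppose that $2\sum_{i\in S}n_i(y_i-\theta)^2\le\ell(S)+E$ for all $S$. Then some $y'$ with $\|y-y'\|\le\sqrt E$ satisfies $2\sum_{i\in S}n_i(y'_i-\theta)^2\le\ell(S)$ for all $S$.*

*Proof.* (a) Let $i\notin S$. Let $\alpha$ be the distance between the left endpoints of $B_i$ and of the nearest older interval of $S$. Let $\gamma$ be the distance between the right endpoints of $B_i$ and of the nearest newer one. Adding $i$ increases the cost by

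$$\ln\frac{(\alpha+n_i)(\gamma+n_i)}{n_i(\alpha+\gamma+n_i)}=\ln\Big(1+\frac{\alpha\gamma}{n_i(\alpha+\gamma+n_i)}\Big).$$

If one neighbor is absent, the increment is the limit as the corresponding distance tends to infinity.

The increment is nonnegative, increasing in $\alpha$ and $\gamma$, and at most $\ln(n/n_i)$. For $S=\emptyset$ it equals $\ln(H/n_i)\ge\ln(n/n_i)$. Enlarging $S$ can only decrease $\alpha$ and $\gamma$, so the increments decrease. This is submodularity.

(b) Put $I_i=2n_i(y_i-\theta)^2$ and $I(S)=\sum_{i\in S}I_i$. Choose $I'$ of maximal sum subject to $0\le I'_i\le I_i$ and $I'(S)\le\ell(S)$ for all $S$. Call $S$ tight if $I'(S)=\ell(S)$.

By submodularity, a union of tight sets is tight. By maximality, the largest tight set $U$ contains every $i$ with $I'_i<I_i$. Hence

$$\sum_i(I_i-I'_i)=I(U)-\ell(U)\le E.$$

Move each $y_i$ toward $\theta$ until $2n_i(y'_i-\theta)^2=I'_i$. Then $\|y-y'\|^2=\sum_i(\sqrt{I_i}-\sqrt{I'_i})^2\le E$. ∎

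The next two lemmas extend the tests actually performed to all families in the window. They start from the fact that every $q$-admissible family inside $W(t)$ satisfies

$$V(\hat\mu_F)<\ell(F)+13k\ln q .\tag{A.3}$$

Indeed, if $F$ ends at time $t'\le t$, then it was inside $W(t')$. At that time $H$ was no larger, so $F$ was admissible and had no larger cost. It raised no alarm.

For $s>0$ let $u(s)=1+\ln_+(1/(\delta s))$. The function $u$ is nonincreasing and $s\,u(s)$ is nondecreasing. Also $u(s)\le u(w)+\ln(w/s)$ for $s\le w$.

**LEMMA A.2.** *For nonempty intervals $J\subseteq B\subseteq W(t)$, we have $|\hat\mu_J-\hat\mu_B|\le C\sqrt{u(|J|)/|J|}$.*

*Proof.* Call the interval between two consecutive points of a grid a *cell*. Two adjacent cells of length $s$ form a family of cost at most $u(s)+1$, which is $q$-admissible for every allowed $q\ge u(s)$. If they lie in $B$, then by (A.3) their averages differ by at most $C\sqrt{u(s)/s}$.

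The interval $B$ contains either one longest cell or two adjacent ones. Let $c$ be the average of one of them.

Any shorter cell in $B$, of length $s$, is either half of a cell of length $2s$ in $B$ or adjacent to such a half. Passing to longer and longer cells and summing a geometric series, we find that every cell of length $s$ in $B$ has average within $C\sqrt{u(s)/s}$ of $c$.

The interval $J$ is a disjoint union of cells, at most two of each length. Summing over powers of two $s$,

$$|J|\,|\hat\mu_J-c|\le C\sum_{s\le|J|}\sqrt{s\,u(s)}\le C\sqrt{|J|\,u(|J|)} .$$

The same bound holds for $B$ itself. Since $u(s)/s$ is decreasing, the triangle inequality finishes the proof. ∎

**LEMMA A.3.** *Every family $F$ inside $W(t)$ satisfies $V(\hat\mu_F)\le\ell(F)+Ck\ln(32+k+\ell(F))$.*

*Proof.* The case $k=1$ is trivial. Otherwise, let $q$ be the least power of two that is at least $32+k+\ell(F)$. Round the endpoints of each $B_i$ inward to the grid prescribed for its length. This removes at most two end pieces, each of length at most $w_i=n_i/q^4$, and leaves a $q$-aligned interval $B'_i$.

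The new family $F'$ has $\ell(F')\le\ell(F)+1\le q$, so it is $q$-admissible by (3.2). By (A.3), its statistic $V'$ satisfies

$$V'\le\ell(F)+1+13k\ln q\le14q^2 .$$

By (3.2), $u(w_i)\le1+\ell(F)+4\ln q\le2q$. Applying Lemma A.2 to the removed pieces $J$ gives

$$|\hat\mu_{B'_i}-\hat\mu_{B_i}|\le\frac1{|B'_i|}\sum_J|J|\,|\hat\mu_J-\hat\mu_{B_i}|\le\frac{C\sqrt{w_iu(w_i)}}{n_i}\le\frac{C}{\sqrt{q^3n_i}} .$$

Hence $\|\hat\mu_F-\hat\mu_{F'}\|\le C\sqrt{k/q^3}\le C/q$. Now $\sqrt V$ is the distance to the line of constant vectors, and $|B'_i|\ge(1-2q^{-4})n_i$. Therefore

$$\sqrt{V(\hat\mu_F)}\le\sqrt{V'/(1-2q^{-4})}+C/q .$$

Squaring gives $V(\hat\mu_F)\le V'+C$. ∎

*The observed averages are close to $K(F)$.* Let $F$ be a partition inside $W(t)$, and put $Q_0=32+k+\ell(F)$. Let $R=\{i:n_i\ge n/Q_0^3\}$, and let $\theta$ be the observed average over $\bigcup_{i\in R}B_i$. The intervals outside $R$ have total length at most $n/Q_0^2$.

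Fix a nonempty $S$ and put $U=S\cup R$. Let $V_U$ be the statistic $V$ of the observed averages of the subfamily $U$. Let $n_R$ and $n_*$ be the total lengths of the intervals in $R$ and in $U\setminus R$. If $n_*>0$, let $\theta_*$ be the observed average over the latter.

Split $2\sum_{i\in U}n_i(\hat\mu_{B_i}-\theta)^2$ and $V_U$ into variation within and between these two groups. The within-group terms agree. The remaining terms are $2n_*(\theta_*-\theta)^2$ and $2\frac{n_*n_R}{n_*+n_R}(\theta_*-\theta)^2$, respectively. Consequently

$$2\sum_{i\in S}n_i(\hat\mu_{B_i}-\theta)^2\le(1+n_*/n_R)\,V_U\le(1+2/Q_0^2)\,V_U .$$

As a family in its own right, $U$ has cost at most $\ell(U)$. By Lemma A.1(a), $\ell(U)\le\ell(F)$ and $\ell(U)\le\ell(S)+3k\ln Q_0$. Lemma A.3 thus bounds the last display by $\ell(S)+Ck\ln Q_0$. The same $\theta$ serves for every $S$, so Lemma A.1(b) gives

$$\operatorname{dist}(\hat\mu_F,K(F))\le C\sqrt{k\ln Q_0}.\tag{A.4}$$

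*One fixed partition.* Let $F$ be deterministic. For a unit vector $v$ in the inner product of $\|\cdot\|$, (A.1) gives $\Pr[\langle v,\mu_F-\hat\mu_F\rangle\ge b]\le e^{-b^2}$ for $b\ge0$.

Let $K$ be any nonempty closed convex set that does not contain $\mu_F$. Let $v$ point toward $\mu_F$ from its projection onto $K$. Then $\langle v,\mu_F-y\rangle\ge\operatorname{dist}(\mu_F,K)$ for all $y\in K$. So, for $r\ge0$,

$$\Pr[\operatorname{dist}(\hat\mu_F,K)\le r]\le\exp\big(-(\operatorname{dist}(\mu_F,K)-r)_+^2\big).\tag{A.5}$$

By (A.4) and (A.5), a fixed partition that meets the condition of Part 2 lies inside $W(t)$ with probability at most $\beta$.

*All partitions.* The condition of Part 2 is deterministic. If no partition inside $(0,t]$ meets it, there is nothing to prove. Otherwise, choose one that meets it and starts latest. Since $W(t)$ is an interval ending at $t$, it contains this partition whenever it contains any that meets the condition. This proves Part 2.

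**Part 3.** Let $W_0,W_1$ be adjacent intervals inside $W(t)$. Let $a$ be the smaller of their lengths, so that $m\le a\le2m$, and put $\lambda=\lceil(2+L)^2\rceil$.

If the longer interval has more than $\lambda a$ items, keep only the $\lambda a$ items next to the shorter one. By Lemma A.2, this changes its average by at most $C\sqrt{(1+L)/(\lambda a)}$.

The resulting pair has total length at most $(\lambda+1)a$. Its parameter $m'$ satisfies $m'\ge a/2$ and $m\le(1+1/\lambda)m'$. Its cost is therefore at most $\max\{L+1,\ln(2\lambda+2)\}$. Applying Lemma A.3 to this pair, we get

$$\sqrt{2m}\,|\hat\mu_{W_0}-\hat\mu_{W_1}|\le\sqrt{(1+1/\lambda)\big(L+C\ln(2+L)\big)}+\frac{C}{\sqrt{2+L}} .$$

After enlarging $C$, the right-hand side is at most $r=\sqrt{L+C\ln(2+L)}$.

Now apply (A.5) with this $r$, taking $K$ to be the line of constant vectors. A fixed pair that meets the condition of Part 3 lies inside $W(t)$ with probability at most $\beta$. Choosing such a pair that starts latest completes the proof. ∎

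## B Appendix: Proof of Theorem 3.2

By (3.4) we have $H=1/\delta$. Write $a=(a_1,\ldots,a_k)$, and let $K$ be the convex set of the pattern.

**Part 1.** We show that fair bits produce a weakened version of the pattern more often than the algorithm is allowed to shrink its window. A change of measure then restores the pattern to full strength.

*Step 1: the weakened pattern.* Let $E=C_1k\ln Q$, where the absolute constant $C_1$ is fixed in Step 3. Take the constant in (3.4) to be at least $C_1$, so that $e^{-E}/\delta\ge n$.

Take the point of $K$ nearest to $a$, with its associated $\theta$. Apply Lemma A.1(b) to it, with $e^{-E}/\delta$ in place of $H$. We obtain $y$ with $\|a-y\|\le\Delta+\sqrt E$ such that the numbers $z_i=2\sqrt{n_i}\,|y_i-\theta|$ satisfy

$$\sum_{i\in S}z_i^2/2\le\ell(S)-E\qquad\text{for all nonempty }S.\tag{B.1}$$

In particular, $z_i^2\le2Q$. Put $\nu_i=2(a_i-\theta)$. The distance from $a$ to the constant vector $\theta$ is at most $\Delta+\sqrt\ell$, so

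$$\sum_in_i\nu_i^2\le4Q,\qquad\nu_i^2\le4/Q\le1/8 .\tag{B.2}$$

Let $\sigma_i$ be the sign of $\nu_i$, with $\sigma_i=1$ if $\nu_i=0$. Say that a string of $n_i$ bits *passes test $i$* if $\sigma_i\sum_s(2x_s-1)\ge z_i\sqrt{n_i}$. Let $r_i$ be the probability that fair bits pass. We claim that

$$r_i\ge e^{-z_i^2/2}/(C\sqrt Q).\tag{B.3}$$

By symmetry, assume $\sigma_i=1$. We use the standard entropy bound on binomial coefficients [4, Lemma 17.5.1]. For $0\le v<1/2$, an integer count $n_i(\frac12+v)$ of ones has probability at least $e^{-n_iD(v)}/\sqrt{2n_i}$. Here $D(v)\le2v^2+4v^4$ is the relative entropy of a bit of mean $\frac12+v$ with respect to a fair bit.

The $\lfloor\sqrt{n_i/Q}\rfloor$ smallest passing counts have

$$v\le(z_i/2+Q^{-1/2})/\sqrt{n_i}\le\sqrt{Q/n_i}<1/2 .$$

For these counts, $2n_iv^2\le z_i^2/2+3$ and $n_iv^4\le1$. Adding their probabilities proves (B.3).

*Step 2: searching for the pattern.* Build the Cartesian tree of the lengths. Its root is an index $i_0$ of largest $n_i$, and its two subtrees are built recursively from the indices to the left and right of $i_0$. Let $\pi(j)$ be the parent of $j$, and let $T_j\le kn_j$ be the total length in the subtree of $j$. For $j\ne i_0$, put

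$$M_j=1+\Big\lfloor\frac{n_{\pi(j)}}{2Q^2T_j}\Big\rfloor\ \ge\ \frac{n_{\pi(j)}}{2Q^3n_j}.$$

We define two procedures that read fair bits from left to right. The definitions proceed from the leaves upward.

- $\mathrm{Try}(i)$ first runs $\mathrm{Search}$ on the left child of $i$, if there is one. It then reads $n_i$ bits, called *core $i$*, which must pass test $i$. Finally it runs $\mathrm{Search}$ on the right child, if there is one. It fails as soon as one of these stages fails. Let $p_i>0$ be its success probability.
- $\mathrm{Search}(j)$ makes up to $N_j=\min\{M_j,\lceil1/p_j\rceil\}$ attempts at $\mathrm{Try}(j)$, started exactly $2T_j$ steps apart. It stops at the end of the first successful attempt, and fails when the last attempt fails.

Since $2T_j(N_j-1)\le n_{\pi(j)}/Q^2$, induction shows that $\mathrm{Try}(i)$ lasts at most $(1+2/Q^2)T_i\le2T_i$ steps. So attempts do not overlap, and each stage starts on fresh bits.

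We have $N_jp_j\le2$, and $1-e^{-x}\ge x/4$ on $[0,2]$. Therefore

$$p_i=r_i\prod_{j:\pi(j)=i}\big(1-(1-p_j)^{N_j}\big)\ge r_i\prod_{j:\pi(j)=i}\frac{N_jp_j}{4}.\tag{B.4}$$

Put $p=p_{i_0}$ and $N=\prod_{j\ne i_0}N_j$. Expanding (B.4) over the whole tree gives

$$p\ge4^{-k}N\prod_ir_i .\tag{B.5}$$

*Step 3: the search succeeds with probability at least $4\delta n$.* Let $S$ consist of the root and all nodes reachable from it by passing only to children $j$ with $N_j=M_j$. If $j\notin S$ is a child of a node of $S$, then $N_jp_j\ge1$. Expanding (B.4) over $S$ alone gives

$$p\ge4^{-k}\prod_{i\in S}r_i\prod_{j\in S\setminus\{i_0\}}M_j .$$

The pairs of consecutive elements of $S$, in time order, correspond one-to-one to the nodes $j\in S\setminus\{i_0\}$. The pair for $j$ consists of $\pi(j)$ and the element of $S$ nearest to it in the subtree of $j$. This pair spans a length of at most $T_{\pi(j)}\le kn_{\pi(j)}$. Using $n_{i_0}\ge n/k$ and $k\le Q$, we obtain

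$$e^{\ell(S)}\le\frac1{\delta n_{i_0}}\prod_{j\in S\setminus\{i_0\}}\frac{kn_{\pi(j)}}{n_j}\le\frac{(2Q^4)^k}{\delta n}\prod_{j\in S\setminus\{i_0\}}M_j .$$

Together with (B.3) and (B.1), this yields

$$p\ge Q^{-C_0k}\,\delta n\,\exp\Big(\ell(S)-\sum_{i\in S}z_i^2/2\Big)\ge Q^{(C_1-C_0)k}\,\delta n,$$

where $C_0$ does not depend on $C_1$. Choose $C_1=C_0+1$. Then $p\ge4\delta n$.

*Step 4: fixing the positions.* Run $\mathrm{Try}(i_0)$ from time $1$, and run the algorithm on the same fair bits. Call the joint law $P_0$. The search ends by time $2n$, and the algorithm drops an item by then with probability at most $2\delta n\le p/2$. So, with probability at least $p/2$, the search succeeds and nothing has been dropped.

In a successful run, the positions of the $k$ final cores are determined by the number of the successful attempt at each non-root node. There are thus at most $N$ possible placements.

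For a fixed placement, let $A$ be the event that nothing is dropped up to the end of core $k$. Let $G$ be the event that all the cores pass their tests. By (B.5), some placement satisfies

$$P_0(A\cap G)\ge\frac p{2N}\ge\frac{4^{-k}}2\prod_ir_i .\tag{B.6}$$

Fix this placement. The gap before core $i$ consists of failed attempts at non-root nodes $j$ whose subtree begins at index $i$. Each such node contributes at most $n_{\pi(j)}/Q^2$ steps. In particular, the initial gap has length at most $n$.

Let $i\ge2$. If such a node $j$ is a right child, then $\pi(j)=i-1$. If it is a left child, then the subtree of $\pi(j)$ also begins at $i$. Moving up the tree, we see that $\pi(j)$ is always $i-1$ or a descendant of $i-1$, so $n_{\pi(j)}\le n_{i-1}$. The gap between cores $i-1$ and $i$ therefore has length at most $kn_{i-1}/Q^2\le n_{i-1}/Q$.

*Step 5: changing the measure on the cores.* Under $P_1$, let the bits of core $i$ have mean $(1+\nu_i)/2=a_i+\frac12-\theta$, and let all other bits be fair. Put $\eta_i=\operatorname{artanh}\nu_i$ and $\zeta_i=\sqrt{n_i}\,|\eta_i|$.

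A bit of core $i$ has likelihood ratio $e^{\eta_i(2x_s-1)}/\cosh\eta_i$, and $\cosh\eta\le e^{\eta^2/2}$. On $G$ we therefore have

$$\frac{dP_1}{dP_0}\ge\prod_ie^{\zeta_iz_i-\zeta_i^2/2}=\prod_ie^{z_i^2/2-(\zeta_i-z_i)^2/2}.$$

By (B.2), $|\eta_i-\nu_i|\le|\nu_i|^3\le4|\nu_i|/Q$, and so $\sum_in_i(\eta_i-\nu_i)^2/2\le32/Q\le1$. The triangle inequality gives

$$\Big(\sum_i(\zeta_i-z_i)^2/2\Big)^{1/2}\le1+\|a-y\|\le1+\Delta+\sqrt E .$$

Put $b=\ln(1/P_1(A))$. By (B.6) and (B.3),

$$b\le(1+\Delta+\sqrt E)^2+Ck\ln Q,\qquad\text{so}\qquad\sqrt b\le\Delta+C\sqrt{k\ln Q}.$$

*Step 6: filling the gaps.* Under $P_2$, also give the gap between cores $i$ and $i+1$ the mean of core $i$, for every $i<k$. By Step 4, the stream is now a copy of the pattern, and on $A$ the algorithm misses it.

Let $Z$ be the sum of $\eta_i(2x_s-1)$ over the bits in these gaps. Its squared coefficients add up to at most $\frac1Q\sum_in_i\eta_i^2\le6$. Hence $dP_2/dP_1\ge e^{Z-3}$. These bits are fair under $P_1$, so $\mathbb E_1e^{-\lambda Z}\le e^{3\lambda^2}$.

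By Jensen's inequality, $\lambda\,\mathbb E_1[-Z\mid A]\le3\lambda^2+b$ for all $\lambda>0$. Thus $\mathbb E_1[-Z\mid A]\le2\sqrt{3b}$. A second use of Jensen's inequality gives

$$P_2(A)\ge P_1(A)\,e^{\mathbb E_1[Z\mid A]-3}\ge e^{-(\sqrt b+\sqrt3)^2},$$

which proves Part 1.

**Part 2.** Use primes for the quantities of the partition formed by the $k$ intervals of a copy. Its total length is at most $2n\le1/\delta$, so $H$ is unchanged. The common shift $c$ does not affect the margin, and we ignore it.

We have $n'_i\ge n_i$, and every span grows by a factor of at most $1+1/Q$. Hence $\ell'(S)\le\ell(S)+1$ for all $S$.

Let $y$ be the point of $K'$ nearest to $a$ in the primed norm. Then $\|a-y\|\le\Delta'$, and $y$ satisfies the constraints of $K$ with slack $1$. Lemma A.1(b) gives $\Delta\le\Delta'+1$. The claim now follows from Part 2 of Theorem 3.1.

**Part 3.** Here $\ell=\ln(1/(\delta m))$ and $V(a)=2m(a_1-a_2)^2$. By (3.3), $\Delta\ge(\sqrt{V(a)}-\sqrt\ell)_+$.

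For the other direction, let $\theta$ be the weighted mean of $a$. Contract $a$ toward the constant vector $\theta$, stopping at the first point $y$ with $V(y)\le\ell$. Then $\|a-y\|=(\sqrt{V(a)}-\sqrt\ell)_+$.

Put $w_i=m/n_i\in[e^{-\ell},1]$. We have $2n_i(y_i-\theta)^2\le\ell w_i$ and $\ell(\{i\})=\ell+\ln w_i$. The function $\ell w-\ell-\ln w$ is convex in $w$, and it is at most $1$ at both ends of $[e^{-\ell},1]$.

So $y$ satisfies all the constraints of $K$ with slack $1$. By Lemma A.1(b), $\Delta\le(\sqrt{V(a)}-\sqrt\ell)_++1$. ∎
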